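\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Fact}{Fact}
\newcommand{\wIO}{\textbf{wI/Os}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title{The Worst-Case Write Complexity of Sparse Neural Network Inference with Recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a neural network does not fit into fast memory, intermediate values must be written to slow memory or recomputed. Gleinig, Ben-Nun, and Hoefler showed that one write per non-input neuron suffices for inference on a feedforward network. We determine how far recomputation can lower this number in the worst case, in their model with indivisible values and arbitrary skip connections. Suppose the network has $W$ connections, the fast memory has size $M$, and at most $\rho W$ reads are allowed, where $4\le\rho\le\infty$. Put $L=\min\{\log W,\log\log\rho\}$. For $M\le cW/L$, with $c$ an absolute constant, the worst-case number of writes besides the outputs is
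\[
\Theta\Big(\min\Big\{W,\ \frac WL\log\frac{W}{LM}\Big\}\Big).
\]
The lower bound holds for networks of in-degree two with one input and one output. The classical pebbling theorems of Hopcroft, Paul, and Valiant, of Paul, Tarjan, and Celoni, and of Lengauer and Tarjan locate the memory size $\Theta(W/L)$ at which temporary writes become unnecessary. Our result gives the trade-off below that size. In particular, with polynomially many reads, a constant fraction of all neurons may have to be written even when $M=W/(\log W)^{\epsilon}$, for any fixed $\epsilon>0$.
\end{abstract}

\section{Introduction}

A processor computes only on data in its fast memory, so inference on a large network moves many values to and from slow memory. The two directions need not cost the same. In several nonvolatile technologies, a write is much more expensive than a read~\cite{aram}. Inference offers a way to exchange one for the other: the parameters and inputs remain in slow memory, so any intermediate value can be dropped and later recomputed.

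Gleinig, Ben-Nun, and Hoefler~\cite{gbh} studied the I/Os of sparse feedforward neural networks (FFNNs) and determined their total number up to a factor of $2$. For the writes alone, they proved a lower bound of $S$ and an upper bound of $N-I$, where $N$, $I$, and $S$ count the neurons, inputs, and outputs. These bounds can be arbitrarily far apart. In their tight examples for $N-I$, almost all non-input neurons are outputs, so the examples say nothing about temporary values. They also point out that sharper bounds must involve further parameters, such as the memory size.

We therefore ask three questions: (1) \emph{For a given number of connections and a given memory size, \textbf{how many writes} can be unavoidable?} (2) \emph{How does this number depend on the \textbf{number of reads} that we allow?} and (3) \emph{On sparse networks with a single output, when is the bound $N-I$ \textbf{optimal up to a constant factor}?}

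\subsection{Background and related work}

\paragraph{I/O-complexity and asymmetric memory}
The model of~\cite{gbh} is a relative of the red-blue pebble game~\cite{hk} in which sums can be accumulated one term at a time. Papp, Sobczyk, and Yzelman~\cite{psy} study such partial computations, mainly without recomputation. Carson et al.~\cite{carson} design write-avoiding algorithms for linear algebra. Blelloch et al.~\cite{aram} charge $1$ per read and $\omega$ per write, and they allow recomputation. For graphs with $W$ edges, they prove that the FFT costs $\Theta(\omega W/\log(\omega M))$ and the diamond DAG costs $\Theta(\omega W/M)$. We consider the worst case over all networks.

\paragraph{Pebbling}
The closest earlier results concern the black pebble game, in which there are no writes. Every DAG with $n$ vertices and bounded in-degree can be pebbled with $O(n/\log n)$ pebbles~\cite{hpv}, and this is tight~\cite{ptc}; see~\cite{abp} for a parallel strengthening. Above this threshold, the worst-case time with $p$ pebbles is $p\,2^{2^{\Theta(n/p)}}$~\cite{lt}. If we count a written value as a permanent pebble, these lower bounds force $\Omega(W/L)$ writes for $M\le cW/L$. This argument gives no more when $M$ becomes smaller, because it does not distinguish a written value from a reusable cell. We improve it by a factor that grows to order $L$ as $M$ decreases. Our induction over nested time intervals is modeled on~\cite{ptc}, and the idea of forcing repeated work with wide components comes from~\cite{lt}.

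\paragraph{Graphs that withstand deletions}
Writing a value essentially deletes its vertex from the dependency graph. The effect of deletions on the \emph{depth} of a DAG has been studied extensively~\cite{egs,valiant,schnitger,bc,bs}. We need to control the \emph{memory} required after the deletions, and large depth does not imply large memory, as a path shows. We use two tools from this literature: Valiant's classification of edges by bit position~\cite{valiant}, and the replacement of vertices by ST-robust graphs, due to Blocki and Cinkoske~\cite{bc}. Giving equal weight to edges of every length scale goes back to~\cite{egs,schnitger}.

\subsection{Contributions}
Theorem~\ref{upper} gives a strategy that improves on $N-I$ writes for sparse networks and large memories. Our main result, Theorem~\ref{lower}, shows that for $M\le cW/L$ the better of the two strategies is optimal in the worst case, up to a constant factor and for every read budget $\rho\ge4$. Corollaries~\ref{cor1} and~\ref{cor2} draw the consequences for the bound $N-I$ and for asymmetric costs. Section~\ref{construction} constructs the hard networks, and Section~\ref{analysis} analyzes them.

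\section{Model and notations}

An FFNN is a connected DAG with $N$ neurons and $W\ge2$ weighted connections. Its $I$ sources are the inputs and its $S$ sinks are the outputs. Initially, the slow memory holds the connections, the input values, and one bias per non-input neuron. The fast memory has $M\ge3$ cells and is initially empty.

A cell holds one connection or one \emph{value of a neuron} $v$. Such a value is either the final value of $v$ or a partial sum, that is, the bias plus the contributions of some incoming connections. A step does one of the following:
\begin{itemize}
\item It reads an item from slow memory, which keeps its copy, or it writes an item to slow memory.
\item It deletes or duplicates an item in fast memory.
\item It adds the contribution of a connection $(u,v)$ to a partial sum of $v$ that lacks it. The connection, the partial sum, and the final value of $u$ must be in fast memory.
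\item It turns a complete sum in fast memory into a final value by applying the activation function.
\end{itemize}
A computation must write the final values of all outputs. As in~\cite{gbh}, the sequence of steps is planned offline. The algorithms in~\cite{gbh} use each connection once, whereas we allow it to be used repeatedly. Our upper bound needs this freedom. Our lower bound holds with or without it.

\begin{Definition}
For $4\le\rho\le\infty$, let $\wIO_\rho(\NN,M)$ be the minimum number of writes over all computations for the FFNN $\NN$ with memory size $M$ and at most $\rho W$ reads.
\end{Definition}

Logarithms have base $2$, and $[b]=\{1,\dots,b\}$. Throughout,
\[
L=\min\{\log W,\ \log\log\rho\}\ge1 .
\]
The strategy of~\cite[Theorem 1]{gbh} uses at most $2W+N-I\le3W$ reads, so
\begin{equation}\label{old}
S\le\wIO_\rho(\NN,M)\le N-I\le W .
\end{equation}

\subsection{Which known results do we use?}

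In a \emph{pebbling} of a DAG, a pebble may be placed on a vertex whose predecessors all carry pebbles, and a pebble may be removed at any time.

\begin{Fact}[Lengauer and Tarjan~\cite{lt}]\label{LT}
There is a constant $a\ge1$ such that, for $1\le\ell\le\log n$, every DAG with at most $n$ vertices and in-degree at most $2$ has a pebbling that reaches every vertex, uses at most $an/\ell$ pebbles, and makes at most $n2^{2^\ell}$ placements.
\end{Fact}

This is their bound of $p\,2^{2^{O(n/p)}}$ moves, valid once the number $p$ of pebbles exceeds a constant times $n/\log n$, with $p$ proportional to $n/\ell$.

\begin{Fact}[{Blocki and Cinkoske~\cite[Theorem 3]{bc}}]\label{switch}
For every $n$ there is a DAG with $O(n)$ vertices and edges, $n$ designated sources (inputs), and $n$ designated sinks (outputs) with the following property. After any $r\le n$ vertices are deleted, there remain $n-r$ inputs and $n-r$ outputs such that each of these inputs has a path to each of these outputs.
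\end{Fact}

We call this DAG a \textbf{switch} of order $n$. We also use a standard \textbf{expander}: a bipartite graph with $w$ vertices on each side and at most $512w$ edges, in which any two sets of at least $w/16$ vertices on opposite sides are joined by an edge. It exists for every $w$, since $512w$ independent random edges fail with probability at most $4^we^{-2w}<1$.

\section{Bounds for write-I/Os}

\begin{Theorem}\label{upper}
There is a constant $C$ such that every FFNN $\NN$ satisfies, for all $M\ge3$ and $4\le\rho\le\infty$,
\[
\wIO_\rho(\NN,M)\le S+\frac{CW}{L}\max\Big\{0,\ \log\frac{CW}{LM}\Big\}.
\]
\end{Theorem}

\begin{proof}
Order the incoming connections of each neuron. Form a DAG with one vertex per connection $e=(u,v)$. This vertex represents the sum of $v$ up to and including $e$, with the activation applied if $e$ is last. Its predecessors are the previous connection into $v$ and the last connection into $u$, where these exist. The DAG has $W$ vertices and in-degree at most $2$. Given its predecessors, a vertex can be evaluated with at most three reads and three scratch cells.

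Suppose first that $L<4$. If $M\ge W+3$, we keep all values in fast memory and write only the outputs. Otherwise $M\le2W$, and the claim follows from~\eqref{old} for $C\ge16$. So let $L\ge4$, and put $\ell=\lfloor L/4\rfloor\ge L/8$ and $m=\lceil\log W\rceil$. Fix an integer $0\le k\le\ell$.

\emph{What we write.}
Number the vertices topologically with $m$-bit numbers. The \emph{level} of an edge is the highest bit position in which its endpoints differ. For $k\ge1$, the top $\ell$ positions contain at least $\ell/(2k)$ disjoint windows of length $k$. One of them, say $[j,j+k)$, contains the levels of at most $4kW/\ell$ edges. Let $F$ be the set of tails of these edges. For $k=0$, take $j=m$ and $F=\emptyset$.

A \emph{block} consists of the vertices that agree in all positions $\ge j$. A \emph{superblock} consists of those that agree in all positions $\ge j+k$. There are at most $2^\ell$ blocks and at most $g=2^{m-j-k}\le2^\ell$ superblocks. An edge that enters a block has its tail in $F$ or in an earlier superblock.

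\emph{How we recompute.}
Since $j\ge m-\ell\ge\ell$, Fact~\ref{LT} gives each block a pebbling with $q=\lceil a2^j/\ell\rceil$ pebbles and at most $2^j2^{2^\ell}$ placements. To \emph{sweep} a block, we execute this pebbling in phases of $q$ placements. Before each phase, we collect in a buffer the at most $2q$ outside values that it needs. Those in $F$ are read from slow memory. For the others, we recursively sweep every block of the earlier superblocks and copy the values when they appear.

The computation sweeps all blocks in order. In these top-level sweeps, it writes each output and each vertex of $F$ once. Thus every value is written before it is read, and there are at most $S+32kW/L$ writes.

\emph{Resources.}
At most $g$ sweeps are active at once. They occupy at most $3qg+3\le C_1W/(2^kL)$ cells, where $C_1=192a$. A sweep has at most $\ell2^{2^\ell}$ phases, so it directly calls at most $\ell2^{2^\ell}2^\ell\le2^{2^{\ell+1}}$ sweeps. Hence there are at most $2^\ell2^{2^{2\ell+1}}$ sweeps in total. Each placement accounts for at most five reads, and $2^j\le2W$. The number of reads is therefore at most
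\[
10W\,2^{\ell+2^\ell+2^{2\ell+1}}\le W2^{2^{4\ell}}\le\rho W .
\]

Finally, choose $k=\max\{0,\lceil\log(C_1W/(LM))\rceil\}$. If $k\le\ell$, the strategy fits into $M$ cells. If $k>\ell$, then~\eqref{old} gives at most $W\le8kW/L$ writes. The theorem follows with $C=2C_1$.
\end{proof}

The next theorem shows that no strategy does asymptotically better on all networks. Write
\[
f=\min\Big\{W,\ \frac WL\log\frac W{LM}\Big\}.
\]

\begin{Theorem}\label{lower}
There is a constant $0<c\le1/2$ with the following property. Whenever $4\le\rho\le\infty$ and $3\le M\le cW/L$, there is an FFNN $\NN$ with $W$ connections, in-degree at most $2$, one input, and one output such that
\[
\wIO_\rho(\NN,M)\ge cf .
\]
\end{Theorem}

Before proving it, we record two consequences.

\begin{Corollary}\label{cor1}
For $3\le M\le cW/L$, the maximum of $\wIO_\rho(\NN,M)-S$ over FFNNs with $W$ connections is $\Theta(f)$. For fixed $\epsilon,p>0$ and large $W$, some FFNN of in-degree at most $2$ with one output needs $\Omega(N-I)$ writes in each of these cases:
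\begin{enumerate}
\item $\rho=\infty$ and $M\le W^{1-\epsilon}$;
\item $\rho=W^p$ and $M\le W/(\log W)^\epsilon$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Combine~\eqref{old} with the two theorems. The proof of Theorem~\ref{lower} counts only writes of non-output neurons, so subtracting $S$ does not affect its bound. In both special cases $\log(W/(LM))=\Omega(L)$, and hence $f=\Omega(W)$.
\end{proof}

\begin{Corollary}\label{cor2}
Let a read cost $1$ and a write cost $\omega\ge16$. Define $L$ and $f$ with $\rho=\omega$. For $3\le M\le cW/L$, the worst-case optimal cost of inference on single-output FFNNs with $W$ connections is $\Theta(\omega f)$.
\end{Corollary}

\begin{proof}
On the network of Theorem~\ref{lower}, a computation makes more than $\omega W\ge\omega f$ reads or at least $cf$ writes. For the upper bound, use the budget $\rho=\sqrt\omega$, which changes $L$ by a factor of at most $2$. We obtain $O(f)$ writes and $\sqrt\omega\,W=O(\omega W/L)=O(\omega f)$ reads.
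\end{proof}

\section{Construction: Networks that remain hard after writes}\label{construction}

The hard networks are recursive. A module consists of $b=2^k$ smaller modules and a frame that joins them. If the frame connects some of the smaller modules in series, their memory requirements add up.

We will use about $L/k$ levels of recursion, each of size about $kW/L$. A computation may write a small constant fraction of that many values and distribute them over the levels as it likes. We therefore need a frame of linear size in which damaging a fraction $\theta$ shortens the series by only a factor $2^{O(k\theta)}$. Moreover, the computation must not be able to exclude just the hardest submodules from the series. We achieve this by choosing the series at random. The loss over all levels is then $2^{O(k)}$, which matches Theorem~\ref{upper}.

\subsection{Random chains}

The first lemma uses the random priorities of randomized search trees~\cite{sa}.

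\begin{Lemma}\label{chain}
Let $R$ be a set of pairs from $[b]$, and let
\[
d(x)=\sum_{y:\{x,y\}\in R}\frac1{|x-y|}.
\]
Consider the DAG on $[b]$ with an edge $x\to y$ whenever $x<y$ and $\{x,y\}\notin R$. There is a random set $T\subseteq[b]$ such that any two elements of $T$ are joined by a directed path and $\Pr[x\in T]\ge e^{-d(x)}$ for every $x$.
\end{Lemma}

\begin{proof}
Draw independent uniform priorities $\pi_1,\dots,\pi_b\in[0,1]$. Say that $y\ne x$ is \emph{above} $x$ if $y$ has the smallest priority among the positions between $x$ and $y$, inclusive. Let $T$ contain $x$ if no $y$ above $x$ has $\{x,y\}\in R$.

For $x<y$ in $T$, let $z$ have the smallest priority in $\{x,\dots,y\}$. If $z\ne x$, then $z$ is above $x$, so $x\to z$ is an edge. Likewise, $z=y$ or $z\to y$ is an edge. This gives the path.

Fix $x$. For $y>x$, the event that $y$ is above $x$ says that $\pi_y$ is a record minimum of $\pi_x,\pi_{x+1},\dots$. Record events are independent, and this one has probability $1/(y-x+1)$. Let $E^+$ be the event that no $y>x$ excludes $x$ from $T$, and define $E^-$ in the same way for $y<x$. Then
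\[
\Pr[E^+]\Pr[E^-]=\prod_{y:\{x,y\}\in R}\frac{|x-y|}{|x-y|+1}\ge e^{-d(x)}.
\]
Given $\pi_x$, the two events are independent, and both conditional probabilities are nonincreasing in $\pi_x$. Chebyshev's integral inequality gives $\Pr[E^+\cap E^-]\ge\Pr[E^+]\Pr[E^-]$.
\end{proof}

\subsection{The skeleton}

Fix an integer $k\ge1$, and put $b=2^k$ and $s=kb$. Define an acyclic multigraph $H$ with nodes, in order,
\[
\alpha_0,\ \alpha,\ 1^-,1^0,1^+,\ \dots,\ b^-,b^0,b^+,\ \zeta,\ \zeta_0 .
\]
Its edges come in bundles of parallel edges:
\begin{itemize}
\item A bundle $A$ from $\alpha_0$ to $\alpha$ and a bundle $Z$ from $\zeta$ to $\zeta_0$, each of size $bs$.
\item For each $x\in[b]$, four bundles of size $s$ along $\alpha\to x^-\to x^0\to x^+\to\zeta$. The second is called $A_x$ and the third $Z_x$.
\item For each $x<y$, a bundle of size $\lceil b/(y-x)\rceil$ from $x^+$ to $y^-$.
\end{itemize}
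Since $\sum_{j<b}1/j\le k$, there are at most $8bs$ edges.

The \textbf{skeleton} $\Gamma$ is obtained as in~\cite{bc}. Replace every node other than $\alpha_0$ and $\zeta_0$ by a switch whose order is the larger of its in-degree and out-degree. Turn every edge of $H$ into a node of $\Gamma$. This node is fed by its own output of the tail's switch and feeds its own input of the head's switch. The nodes $\alpha_0$ and $\zeta_0$ are dropped, so $A$ consists of sources and $Z$ of sinks. The skeleton has $O(bs)$ nodes and edges. Listing each switch followed by its outgoing bundles gives a topological order in which $A_x$ precedes $Z_x$.

Let $\Phi$ be a set of nodes of $\Gamma$. For distinct bundles $U$ and $U'$, write $U\Rightarrow U'$ if they have subsets, each containing at least $7/8$ of its bundle, such that every node of the first subset has a path in $\Gamma-\Phi$ to every node of the second. Call $T\subseteq[b]$ a \textbf{chain} if
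\begin{align*}
&A\Rightarrow Z,\quad A\Rightarrow A_x,\quad Z_x\Rightarrow Z&&\text{for all }x\in T,\\
&Z_x\Rightarrow A_y&&\text{for all }x<y\text{ in }T.
\end{align*}
The empty set is a chain, and so is every subset of a chain.

\begin{Lemma}\label{skeleton}
Let $|\Phi|=\theta bs$. There are a set of at most $16\theta b$ \emph{bad} indices in $[b]$, numbers $d(x)\ge0$ with average at most $68k\theta$, and a random chain $T$ such that $\Pr[x\in T]\ge e^{-d(x)}$ whenever $x$ is not bad.
\end{Lemma}

\begin{proof}
If $\theta\ge1/16$, declare all indices bad and take $d=0$ and $T=\emptyset$. Assume $\theta<1/16$.

In each switch, fix the mutually connected inputs and outputs that Fact~\ref{switch} leaves after $\Phi$ is deleted. These sets are empty if the deletions exceed its order. Call an edge of $H$ \emph{broken} if it lies in $\Phi$ or is attached to an input or output outside these sets. At most $2\theta bs$ edges are broken. Every path of unbroken edges in $H$ yields a path in $\Gamma-\Phi$ through the corresponding nodes.

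Less than $1/8$ of $A$ and of $Z$ is broken. Call $x$ bad if its four bundles together contain more than $s/8$ broken edges. There are at most $16\theta b$ bad indices. Every other $x$ yields $A\Rightarrow Z$, $A\Rightarrow A_x$, and $Z_x\Rightarrow Z$, with the unbroken edges as the subsets.

Let $R$ consist of the pairs $x<y$ whose bundle from $x^+$ to $y^-$ is entirely broken, and of all pairs that contain a bad index. Give a pair the weight $1/|x-y|$. Pairs of the first kind have total weight at most $2\theta s=2k\theta b$. Pairs of the second kind have total weight at most $2k\cdot16\theta b$. The numbers $d(x)$ of Lemma~\ref{chain} count each pair twice, so they sum to at most $68k\theta b$.

Take the random set of Lemma~\ref{chain} and remove the bad indices. Any two remaining indices $x<y$ are joined by a path that uses no pair of $R$, and hence no bad index. This path lifts to unbroken edges of $H$, so $Z_x\Rightarrow A_y$.
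\end{proof}

\subsection{Modules and the network}

Fix an integer $\lambda\ge1$ and put
\[
w_i=32\lambda b^{i+1},\qquad Q_i=bs\,w_i=32k\lambda b^{i+3}.
\]
A \textbf{module} of level $i$ has $Q_i$ inputs and $Q_i$ outputs. A module of level $0$, also called a \emph{leaf}, is a switch of order $Q_0$. We regard the whole leaf as its \emph{frame}.

For $i\ge1$, the frame is obtained from $\Gamma$ by replacing each node by a \emph{group} of $w_i$ vertices and each edge by an expander with the same direction. For a bundle $U$, let $\widehat U$ be the union of its groups. The inputs of the module are $\widehat A$ and its outputs are $\widehat Z$. For each $x\in[b]$ we add a module of level $i-1$, the \emph{child} $x$. We identify its inputs with $\widehat A_x$ and its outputs with $\widehat Z_x$. This is possible because $sw_i=Q_{i-1}$.

The result is acyclic, since the rest of child $x$ can be ordered between $\widehat A_x$ and $\widehat Z_x$. The children are pairwise disjoint, and each vertex lies in at most two frames. In a module of level $D$, the frames of each level have $O(Q_D)$ vertices and edges in total.

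Take $r$ disjoint modules of level $D$. Add a path through all vertices in topological order, and call the resulting DAG $G$. It has one source and one sink. To obtain an FFNN, replace each vertex of in-degree $p\ge1$ by a path of $p$ neurons. Each of them receives one of the incoming edges, and the last one sends all outgoing edges. The source remains a single neuron. Finally, append a path of at least one further neuron to the sink.

This FFNN has in-degree at most $2$, one input, and one output. With one appended neuron, it has at most
\begin{equation}\label{size}
C_0\,r(D+1)Q_D
\end{equation}
connections, for an absolute constant $C_0\ge1$. A longer appended path gives any larger number.

\section{Analysis: From few writes to many reads}\label{analysis}

Fix a computation on this FFNN. A vertex of $G$ is \textbf{resident} at a given time if some value of one of its neurons is in fast memory. It is \textbf{visited} at that time if the final value of its last neuron is in fast memory. A time interval visits a vertex if the vertex is visited at some time in it. Let $F$ be the set of vertices for which some value of one of their neurons is ever written.

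At most $M$ vertices are resident at once. A step makes at most one new vertex resident, and only a read can do so. A step also makes at most one new vertex visited. The whole computation visits every vertex, because every neuron has a path to the output. We will use the following rule repeatedly.

\smallskip
\noindent\textbf{Rule (P).} \emph{If an interval visits a vertex $v\notin F$ that is not resident at its start, then it visits every predecessor of $v$.}
\smallskip

To see this, let $v$ have a predecessor. The only values of its neurons in slow memory are their biases. So the last neuron must be computed from its bias within the interval, using all its incoming connections. The same argument applies backwards along the path of neurons that replaces $v$.

\subsection{The strength of a module}

For a vertex set $V$ and an interval $J$, let $\mu_V(J)$ be the minimum number of resident vertices of $V$ over the times in $J$. Now let $V$ be a module of level $i$. It is \textbf{light} when at most $w_i/32=\lambda b^{i+1}$ of its vertices are resident. A \textbf{pass} of $V$ is an interval that visits at least half of its inputs.

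Fix a number $\beta$. If $\lambda>1$ we take $\beta=2$, and if $\lambda=1$ we allow any $\beta\ge2$.

\begin{Definition}
A module $V$ has \textbf{strength} $h$, for an integer $h\ge1$, if the following holds. Whenever $V$ is light at the start of an interval $K$ that visits at least half of its outputs, $K$ contains disjoint passes $J$ of $V$ with
\[
\sum_J\beta^{\mu_V(J)/\lambda}\ge\beta^h .
\]
\end{Definition}

Thus a strong module forces many passes, or a pass during which much memory is occupied.

\begin{Lemma}\label{extend}
Let a module $V$ of level $i$ be light at the start of $K$. Let $1\le h\le b^i$ be an integer, and let $J\subseteq K$ satisfy $\mu_V(J)\ge h\lambda$. Then there is an interval $J\subseteq J'\subseteq K$ with $\mu_V(J')\ge h\lambda$ at whose start $V$ is light.
\end{Lemma}

\begin{proof}
Extend $J$ backwards within $K$ for as long as the inequality holds. We stop at the start of $K$ or at a time when exactly $h\lambda$ vertices of $V$ are resident.
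\end{proof}

\begin{Lemma}\label{leaf}
A leaf $V$ with $|F\cap V|\le Q_0/16$ has strength $1$.
\end{Lemma}

\begin{proof}
We first show:
\begin{quote}
$(*)$ An interval that starts with $V$ light and visits at least $Q_0/8$ outputs is a pass.
\end{quote}
Delete from $V$ the vertices in $F$ and those resident at the start. These are fewer than $Q_0/8$. By Fact~\ref{switch}, some visited output $z$ is reached from more than $7/8$ of the inputs by paths that avoid the deleted vertices. Rule (P), applied backwards along these paths, proves $(*)$.

Now let $K$ be as in the definition of strength. Suppose $\lambda=1$. Take $z$ and the paths for $K$, and let $U$ be the union of the paths. Let $t_1\in K$ be a time at which $z$ is visited. Let $t_0<t_1$ be the last earlier time in $K$ at which no vertex of $U$ is resident. By (P), the interval $[t_0,t_1]$ visits all of $U$, and none of these visits is at time $t_0$. So $(t_0,t_1]$ is a pass with $\mu_V\ge1$, which suffices for every $\beta$.

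Suppose $\lambda>1$, so $\beta=2$. We may assume that no pass in $K$ has $\mu_V\ge\lambda$. For $j=1,2,3$, let $\tau_j$ be the first time by which $K$ has visited $jQ_0/8$ outputs. This count starts below $Q_0/8$ and grows by at most one per step. So the part of $K$ up to $\tau_1$, and the intervals $(\tau_1,\tau_2]$ and $(\tau_2,\tau_3]$, each visit at least $Q_0/8$ outputs. The first of these is a pass by $(*)$. If $(\tau_1,\tau_2]$ had $\mu_V\ge\lambda$, then Lemma~\ref{extend} and $(*)$ would give a pass with $\mu_V\ge\lambda$. Hence $V$ is light at some $t\in(\tau_1,\tau_2]$, and $[t,\tau_3]$ is a second pass, disjoint from the first. Each contributes at least $1$ to the sum.
\end{proof}

For a module of level $i\ge1$, let $\Phi$ consist of the nodes of its skeleton whose groups contain more than $w_i/32$ vertices of $F$. The relation $\Rightarrow$ and the chains of this module refer to this set $\Phi$.

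\begin{Lemma}\label{propagate}
Let $U\Rightarrow U'$ in a module $V$ of level $i\ge1$. An interval that starts with $V$ light and visits at least a quarter of $\widehat{U'}$ visits at least half of $\widehat U$.
\end{Lemma}

\begin{proof}
Let $U_0\subseteq U$ and $U_0'\subseteq U'$ be the subsets that witness $U\Rightarrow U'$. At most $1/8$ of the groups of $U'$ lie outside $U'_0$. So some group of $U'_0$ has at least $w_i/8$ visited vertices.

Consider any group outside $\Phi$ with at least $w_i/8$ visited vertices. At least $w_i/16$ of them are neither in $F$ nor resident at the start. By (P) and the expander property, more than $15/16$ of every immediately preceding group is visited. Repeating this backwards along paths in $\Gamma-\Phi$, we find that more than $15/16$ of every group of $U_0$ is visited. Finally, $\frac78\cdot\frac{15}{16}>\frac12$.
\end{proof}

The next lemma shows that strengths add along a chain without loss. This is essential, because a constant loss per level would accumulate.

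\begin{Lemma}\label{add}
Let $x_1<\dots<x_m$, with $m\ge1$, be a chain of a module $V$ of level $i\ge1$. Suppose that child $x_j$, denoted $V_j$, has strength $h_j\le b^{i-1}$. Then $V$ has strength $h=h_1+\dots+h_m$.
\end{Lemma}

\begin{proof}
Note that $h\le b^i$. Let $K$ be as in the definition of strength. We may assume that no pass of $V$ in $K$ has $\mu_V\ge h\lambda$. Put $U_j=A_{x_j}$ for $j\le m$ and $U_{m+1}=Z$. Then $A\Rightarrow U_j$ for all $j$, and $Z_{x_j}\Rightarrow U_{j+1}$ for $j\le m$.

\emph{Claim.} Let $J\subseteq K$ visit at least half of $\widehat U_j$. Then $J$ has a suffix $J^*$ that visits at least a quarter of $\widehat U_j$ and at whose start $V$ and all its children are light.

Take the shortest prefix of $J$ that visits at least a quarter of $\widehat U_j$. If it had $\mu_V\ge h\lambda$, then Lemmas~\ref{extend} and~\ref{propagate} would give a pass of $V$ in $K$ with $\mu_V\ge h\lambda$. So the prefix contains a time at which fewer than $h\lambda\le\lambda b^i$ vertices of $V$ are resident. At that time, $V$ and all its children are light. Before that time, $J$ visits less than a quarter of $\widehat U_j$. Starting $J^*$ there proves the claim.

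Let $V_{\ge j}=V_j\cup\dots\cup V_m$. For $j=m+1,\dots,1$ we construct a family $\mathcal J_j$ of disjoint subintervals of $K$, each visiting at least half of $\widehat U_j$, such that
\begin{equation}\label{weights}
\sum_{J\in\mathcal J_j}\beta^{\mu_{V_{\ge j}}(J)/\lambda}\ge\beta^{h_j+\dots+h_m}.
\end{equation}
Start with $\mathcal J_{m+1}=\{K\}$. Let $j\le m$ and $J\in\mathcal J_{j+1}$. By Lemma~\ref{propagate}, the suffix $J^*$ visits at least half of $\widehat Z_{x_j}$, the outputs of $V_j$. Since $V_j$ is light at its start, $J^*$ contains disjoint passes $J'$ of $V_j$ with $\sum_{J'}\beta^{\mu_{V_j}(J')/\lambda}\ge\beta^{h_j}$. Let $\mathcal J_j$ collect these passes over all $J$. The children are disjoint and $J'\subseteq J$, so
\[
\mu_{V_{\ge j}}(J')\ge\mu_{V_j}(J')+\mu_{V_{\ge j+1}}(J).
\]
This gives~\eqref{weights} for $j$.

By the claim, Lemma~\ref{propagate}, and $A\Rightarrow U_1$, every interval in $\mathcal J_1$ is a pass of $V$. Since $\mu_V\ge\mu_{V_{\ge1}}$, inequality~\eqref{weights} for $j=1$ completes the proof.
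\end{proof}

\subsection{Accounting for the writes}

\begin{Proposition}\label{strong}
A module $V$ of level $D\ge1$ with $|F\cap V|\le2^{-15}Q_D$ has strength $h$ for some $h\ge b^{D-1}/2$.
\end{Proposition}

\begin{proof}
For a submodule of level $i$, let $\varphi$ be the number of vertices of $F$ in its frame, divided by $Q_i$. If $i\ge1$, then $|\Phi|\le32\varphi\,bs$, so Lemma~\ref{skeleton} applies with $\theta\le32\varphi$.

Choose a leaf uniformly at random. Let $\varphi_0,\dots,\varphi_D$ be the values of the modules on its branch of the recursion. There are $b^{D-i}=Q_D/Q_i$ modules of level $i$, and each vertex lies in at most two frames. Hence
\[
\mathbb E[\varphi_0+\dots+\varphi_D]\le2|F\cap V|/Q_D\le2^{-14}.
\]
Call the leaf \emph{lost} if $\varphi_0>1/16$ or its branch uses a bad index. This has probability at most
\[
16\,\mathbb E[\varphi_0]+512\,\mathbb E[\varphi_1+\dots+\varphi_D]\le1/32 .
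\]
Let $\delta$ be the sum of the numbers $d(x)$ along the branch. Then $\mathbb E[\delta]\le68\cdot32\cdot2^{-14}k<0.14k$. By Markov's inequality, $\delta>k\ln2$ with probability less than $1/4$. So at least half of the $b^D$ leaves are not lost and have $e^{-\delta}\ge1/b$.

Now draw the chains of Lemma~\ref{skeleton} independently in all submodules. A leaf \emph{survives} in a module containing it if $\varphi_0\le1/16$ and its branch below that module uses only indices from the chains. The expected number of leaves that survive in $V$ is at least $b^{D-1}/2$. Fix an outcome that achieves this.

By induction on the level, a module in which exactly $h\ge1$ leaves survive has strength $h$. Lemma~\ref{leaf} is the base case. For the step, apply Lemma~\ref{add} to those children in the chain in which at least one leaf survives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix an integer constant $D_0\ge4$ such that $2^{2^{D-4}}>8C_0(D+1)$ for all $D\ge D_0$. Let $C_2=C_0(D_0+3)$ and $\gamma=\log(W/(LM))$. By taking $c$ small, we may assume that $\gamma\ge12$ and $2^{\gamma/2}\ge128C_2$. Put
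\begin{gather*}
k=\lfloor\min\{L,\gamma/12\}\rfloor\ge1,\qquad D^*=\lceil L/k\rceil+D_0,\\
Q=\frac{W}{C_0(D^*+1)}.
\end{gather*}
Since $k\le L$ and $k\ge\min\{L,\gamma\}/24$, we have
\begin{equation}\label{Qbound}
Q\ge\frac{kW}{C_2L}\ge\frac f{24C_2}.
\end{equation}
Since $b^6\le2^{\gamma/2}$ and $W/L=2^\gamma M$, we also have
\begin{equation}\label{Mbound}
M\le\frac Q{128b^6}.
\end{equation}

\emph{The network.}
Let $D\le D^*$ be the largest integer with $32kb^{D+3}\le Q$. By~\eqref{Mbound} and $k\le b$, we have $D\ge1$.
\begin{itemize}
\item If $D<D^*$, take $\lambda=1$ and $r=\lfloor Q/Q_D\rfloor$.
\item If $D=D^*$, take $\lambda=\lfloor Q/(32kb^{D+3})\rfloor$ and $r=1$.
\end{itemize}
In both cases $Q/2\le rQ_D\le Q$ and $Q_D\ge Q/b$. By~\eqref{size}, the construction yields an FFNN with exactly $W$ connections. Moreover,~\eqref{Mbound} gives
\[
M\le\frac{Q_D}{128kb^4}=\frac{\lambda b^{D-1}}4 .
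\]

\emph{The contradiction.}
Suppose that a computation makes at most $\rho W$ reads and at most $2^{-16}Q$ writes of values of non-output neurons. Then $|F|\le2^{-16}Q$, so one of the $r$ modules contains at most $2^{-15}Q_D$ vertices of $F$. By Proposition~\ref{strong}, it has strength $h\ge b^{D-1}/2$. The whole computation starts with an empty fast memory and visits every vertex, so we may take it as the interval $K$. Each pass contributes at most $\beta^{M/\lambda}$ to the sum. Hence there are at least
\[
\beta^{h-M/\lambda}\ge\beta^{b^{D-1}/4}
\]
disjoint passes.

If $D<D^*$, then $\lambda=1$ and this holds for every $\beta\ge2$. That is impossible for a finite computation.

If $D=D^*$, then $W\ge b^D>2^L$, so $L=\log\log\rho$. Take $\beta=2$. A pass visits at least $Q_D/2$ vertices, of which at most $M$ are resident at its start. So it contains at least $Q_D/2-M\ge Q/8$ reads. Since $b^{D-1}\ge8\cdot2^L$ and $b^{D-1}\ge2^{D-1}$, we have $b^{D-1}/4\ge2^L+2^{D-4}$. The number of reads is therefore at least
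\[
\frac{W}{8C_0(D+1)}\,2^{2^{D-4}}\,2^{2^L}>\rho W,
\]
which is again a contradiction.

Thus more than $2^{-16}Q$ writes of non-output values are needed. By~\eqref{Qbound}, this is at least $cf$ if $c\le2^{-16}/(24C_2)$.
\end{proof}

\section{Discussion}

\subsection{Skip connections}
With unlimited reads, the lower bound relies on skip connections. Suppose that every connection joins consecutive layers. Write the layers in the least populated residue class modulo $M-2$, and recompute all other neurons recursively, with one partial sum per layer. This uses $M$ cells and at most $S+N/(M-2)$ writes. For $M=\lceil\sqrt W\rceil$ and one output, layered networks thus need $O(\sqrt W)$ writes, whereas general networks can need $\Omega(W)$.

\subsection{The red-blue pebble game}
Section~\ref{analysis} uses only Rule (P) and the properties listed just before it. These also hold for the red-blue pebble game on $G$, if both ``resident'' and ``visited'' mean ``carrying a red pebble'' and every placement of a red pebble counts as a read. The lower bound therefore also applies to the number of stores in that game.

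\subsection{Limits of the result}
The constants are large, and we do not determine the worst case for $cW/L<M<CW/L$. Our bounds are tight as functions of $W$, $M$, and $\rho$. We do not determine the worst case when $N$ is also prescribed and is much smaller than $W$. Finally, the lower bound treats values as indivisible. It does not cover programs that encode several values together or replace the network by an equivalent one.

\section{Conclusions}
For $M\le cW/L$, we determined the worst-case number of temporary writes in FFNN inference up to a constant factor, for every budget of at least $4W$ reads. Each halving of the memory costs $\Theta(W/L)$ further writes on average, until their number becomes linear in $W$. From that point on, the strategy of Gleinig, Ben-Nun, and Hoefler, which never recomputes, is optimal in the worst case up to a constant factor.

\end{document}
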